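# How Many Holographic Features Can an Accurate Network Miss?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that predicts well is widely believed to have found the features of the process behind its data. For node activations this can fail even when the predictions are perfect. We prove a quantitative form of the belief for holographic features, the partial derivatives of the output with respect to the parameters.

Draw the $K$ parameters of a teacher uniformly from any cube of side $s$, and fix in advance a student architecture with $P$ parameters. Suppose both are ReLU networks of depth at most $L$ with polynomially many nodes, compared on $m$ fixed inputs. With high probability, every student with prediction error $\varepsilon$ reproduces the teacher's features as linear functions of its own, to within $\sqrt\varepsilon/s$, in all but
$$O\left(\frac{(P+K)\,L\,\log (m(P+K))}{\log(1/\varepsilon)}\right)$$
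directions. Examples over a polynomial range of sizes and depths match this bound up to a constant factor.

We give versions for ReLU networks under arbitrary input distributions, outside a small set of inputs, and for uniformly analytic models, where the features of a latent variable teacher are posterior means. Finally, we consider global minimizers of squared loss with a regularizer that is convex in function space. For these we bound the mean squared error of every teacher feature on the training inputs, with no dependence on the student's size.

## 1 INTRODUCTION

Separately trained networks often appear to learn the same representation [7, 11]. A common explanation is that accurate prediction leaves no choice: a model must recover the structure that generated its data. To turn this into a theorem, one first has to say what the features of a model are.

Zinkevich, Davies and Schuurmans [25] proposed the partial derivatives of the output with respect to the parameters. They showed, under a differentiability condition, that a stationary ReLU network agrees on its training data with the optimal linear model on these *holographic* features. Their theorem relates a network to its own features. It leaves open whether those features describe the data or merely one implementation.

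We address this question by letting a *teacher* generate the data and a *student*, with an unrelated architecture, approximate it. As in smoothed analysis [18], the teacher's parameters are arbitrary up to a small random perturbation. We prove three things.

1. **Accuracy forces shared features** (Theorems 5 and 6). Each teacher direction that a ReLU student misses costs it about $\log(1/\varepsilon)$ bits, out of a budget nearly linear in the number of parameters times the depth. At constant depth and $P=O(K)$, inverse-polynomial error therefore forces the student to recover all but any fixed fraction of the directions. This holds for all student weights at once, however they were found. A similar bound holds for uniformly analytic models.
2. **The ReLU bound is sharp** (Theorem 8). A student can hide the stated number of directions, up to a constant, by storing the teacher's parameters as digits.
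3. **Convex regularization removes the dependence on size** (Theorem 10). This result concerns global minimizers and the training inputs. It covers wide networks with one hidden layer and weight decay, and wide networks of any depth with the path norm.

### 1.1 EARLIER WORK

Parameter derivatives underlie the Fisher kernel [8] and the neural tangent kernel [9]. Their value after training has been studied empirically [12, 14].

Existing guarantees of shared representations restrict the models being compared. Roeder et al. [17] identify the final embedding of softmax models that have equal output distributions. Nielsen et al. [16] show that this is unstable in KL divergence, but stable in a distance based on log likelihoods. Other results treat deep linear networks [26], minimal solutions of a task [21], or one hidden layer with Gaussian inputs [24]. Work on identifiability [6] and on the rank of the derivative features [23] concerns exact equality of functions. We know of no earlier bound that compares arbitrary deep architectures at polynomial precision.

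Our main proof follows the strategy of Yomdin's quantitative Sard theory [22]: select a section of bounded degree, then bound its volume by counting intersections. For our purpose the constants are decisive, since both dimensions grow. The estimates of Lerario et al. [10] are explicit in the dimension of the domain, with constants that depend on the dimension of the target. Lemma 11 is explicit in both parameter counts and independent of the output dimension.

Selection by critical points goes back to Milnor [13]. Counting activation patterns and extracting digits come from the theory of VC dimension [3, 4], and quantization is a familiar way to mask gradients [2]. Section 5 adapts the degrees-of-freedom calculations of [19, 20].

## 2 TEACHERS, STUDENTS AND GENERATED FEATURES

Let $\mu$ be a probability distribution on an input space $X$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for operator norms, and $|\cdot|$ for the Euclidean norm. The teacher and student are families of measurable functions on $X$, denoted $\{M_\theta\}_{\theta\in\mathbb R^K}$ and $\{N_w\}_{w\in\mathbb R^P}$. Put $n=K+P$.

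Their holographic features are $\psi_\theta(x)=\nabla_\theta M_\theta(x)$ and $\phi_w(x)=\nabla_wN_w(x)$. The linear models on these features are
$$\Psi_\theta u=u\cdot\psi_\theta,\qquad \Phi_wv=v\cdot\phi_w .$$
We drop subscripts when they are clear. We consider two kinds of family.

**Definition 1** A *ReLU network* is a directed acyclic graph with one output node. Its input nodes carry fixed functions of $x$. Every other node applies either relu or the identity to a weighted sum of its predecessors. Each weight is a constant or a parameter, and parameters may be shared. The *depth* is the number of edges on a longest path. Features are computed by backpropagation with $\mathrm{relu}'(0)=0$.

This includes convolutional and residual networks. We do not assume differentiability at the inputs, the condition called totality in [25].

**Definition 2** For $\Lambda\ge1$, a family $\{N_w\}$ in $L^2(\mu)$ is *$\Lambda$-analytic* on a set $W$ if, for all $w\in W$ and $x\in X$, the function $\zeta\mapsto N_{w+\zeta}(x)-N_w(x)$ extends holomorphically to the complex ball $|\zeta|<1/\Lambda$ and is bounded there by $\Lambda$.

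A model that is real analytic in $(w,x)$ has a finite $\Lambda$ on compact sets. For example, take a tanh network with depth $L$, fan-in $H$, inputs in $[-1,1]$ and weights bounded by $R\ge1$. Then $\Lambda=2(3RH)^L$ suffices, by induction over layers, since $|\tanh|\le1$ and $|\tanh'|\le2$ on the strip $|\mathrm{Im}\,z|\le\pi/4$.

Fix $\mu$, the two families, and numbers $\varepsilon,R>0$. Then draw $\theta$ uniformly from an axis-parallel cube $Q$ of side $s$, with any center. Some randomness is needed, since otherwise the student could be the teacher with its weights frozen. Call $w$ *accurate* if
$$|w|\le R\quad\text{and}\quad\|N_w-M_\theta\|\le\varepsilon .$$

**Definition 3** The *feature gap* is $\mathrm{gap}(\theta,w)=\frac12\ln\det S$, where
$$S=I_K+s^2\,\Psi^*(\varepsilon^2I+R^2\,\Phi\Phi^*)^{-1}\Psi .$$

The operator $\Phi\Phi^*$ is the student's tangent kernel. By the ridge regression identity,
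$$u^\top Su=|u|^2+\min_v\left(\frac{|v|^2}{R^2}+\frac{\|s\Psi u-\Phi v\|^2}{\varepsilon^2}\right). \tag{1}$$
So $S$ is large in the directions where a teacher feature has no good linear model on the student's features.

**Lemma 4** Suppose $\mathrm{gap}(\theta,w)\le B$. For $0\le k<K$, put $\lambda=e^{B/(k+1)}$. There are a subspace $U\subseteq\mathbb R^K$ of dimension $K-k$ and a linear map $A:U\to\mathbb R^P$ such that, for all $u\in U$:

1. $\|\Psi u-\Phi Au\|\le\lambda\varepsilon|u|/s$; and
2. $|Au|\le\lambda R|u|/s$.

**Proof:** The eigenvalues of $S$ are at least 1, and their product is at most $e^{2B}$. Hence the smallest $K-k$ of them are at most $\lambda^2$. Let their eigenvectors span $U$. The minimizer $v$ in (1) is linear in $u$, and we set $Au=v/s$. ∎

## 3 A BOUND ON THE MISSING FEATURES

The matrix $S$ is scaled by $\varepsilon^{-2}$, so a student unrelated to the teacher could have a gap of order $K\ln(1/\varepsilon)$. For accurate students, the dependence on $\varepsilon$ disappears or becomes doubly logarithmic.

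**Theorem 5** Let $0<p<1$. With probability at least $1-p$ over $\theta$, every accurate $w$ has $\mathrm{gap}(\theta,w)\le B$, in each of the following cases.

1. Both families are ReLU networks of depth at most $L$ with at most $H\ge1$ relu nodes each, $\mu$ is supported on at most $m$ points, and
$$B=3nL\ln(16mHLn)+\ln(1/p).$$
2. The teacher is $\Lambda$-analytic on $Q$, the student is $\Lambda$-analytic on $\{|w|\le R\}$, $\mu$ is arbitrary, $\varepsilon,s\le1\le R$, and
$$B=Cn\ln\big(\Lambda Rn\ln(e/\varepsilon)\big)+\ln(1/p),$$
where $C$ is an absolute constant.

The proof is in Appendices A and B. For $\varepsilon<1$, taking $k=\lfloor2B/\ln(1/\varepsilon)\rfloor$ in Lemma 4 gives $\lambda\le\varepsilon^{-1/2}$. This is the statement in the abstract, and it has content when $k<K$. In case 1, neither $k$ nor the feature error depends on the size $R$ of the weights.

For ReLU networks, we can drop the finite support by giving up a small set of inputs.

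**Theorem 6** Let the families be as in case 1 of Theorem 5, let $\mu$ be arbitrary, and let $0<p,\eta<1$ and $0\le k<K$. Put
$$m=\lceil8n/\eta\rceil,\qquad B=3nL\ln(16mHLn)+\ln(2/p),\qquad\lambda=2\sqrt m\,e^{B/(k+1)}.$$
With probability at least $1-p$, for every accurate $w$ there are a subspace $U$ of dimension $K-k$, a linear map $A:U\to\mathbb R^P$ of norm at most $\lambda R/s$, and a set $X'$ with $\mu(X')\ge1-\eta$, such that
$$|u\cdot\psi_\theta(x)-Au\cdot\phi_w(x)|\le\lambda\varepsilon|u|/s\qquad\text{for all }u\in U,\ x\in X'.$$

For example, let $P\le cK$, $H\le K^c$, $p=e^{-K}$ and $k=\lfloor\gamma K\rfloor$. Then $\lambda\le(K/\eta)^{O(1)}$, with an exponent depending only on $c$, $L$ and $\gamma$.

### 3.1 CALIBRATION AND LATENT VARIABLES

A model is *calibrated* on a feature if its residual is orthogonal to that feature. A stationary model that is differentiable on the training data is calibrated on its own features [25, Theorem 7]. This property passes, approximately, to the teacher's features.

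**Corollary 7** On the event of Theorem 5, let $w$ be accurate, take $U,A,\lambda$ from Lemma 4, and put $\delta=\lambda\varepsilon/s$.

1. If a residual $r\in L^2(\mu)$ is orthogonal to the student's features, then $|\langle r,\Psi u\rangle|\le\delta\|r\||u|$ for all $u\in U$.
2. Let $M_\theta(x)=\ln\sum_zq_\theta(x,z)$, where $q_\theta(x,z)\propto q_0(x,z)e^{\theta\cdot\sigma(x,z)}$ is a distribution on a finite set, every $x$ has positive probability, and $|\sigma|\le\tau$. This teacher is $\max(2\tau,3)$-analytic everywhere. For each unit $u\in U$, the posterior mean $\mathbb E_\theta[u\cdot\sigma\mid x]$ is within $\delta$, in $L^2(\mu)$, of an affine function of $\phi_w(x)$.

**Proof:** For item 1, $\langle r,\Psi u\rangle=\langle r,\Psi u-\Phi Au\rangle$. For item 2,
$$M_{\theta+\zeta}(x)-M_\theta(x)=\ln\mathbb E_\theta[e^{\zeta\cdot\sigma}\mid x]-\ln\mathbb E_\theta[e^{\zeta\cdot\sigma}].$$
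If $|\zeta|\tau\le\frac12$, both expectations are within $e^{1/2}-1<0.65$ of 1. The right side is then holomorphic and bounded by 3. Its gradient at zero is $\mathbb E_\theta[\sigma\mid x]-\mathbb E_\theta[\sigma]$, so Lemma 4 gives the claim. ∎

In item 2 the student need not have any latent variables. It only has to match the log probabilities of the observations.

## 4 HOW FEATURES CAN BE HIDDEN

The factors of size, depth and logarithm in the ReLU bound are all needed.

**Theorem 8** Let $K,k,r,\ell$ be positive integers with $K\ge2k$, $k\ge11^4$ and $r\ell\le\sqrt k$. Put $\varepsilon=\lfloor k^{1/4}\rfloor^{-r\ell}$. Let $\mu$ be uniform on the standard basis of $\mathbb R^K$, let $M_\theta(x)=\theta\cdot x$, and let $Q=[0,1]^K$.

There is a ReLU student with $P\le K+2rk$, depth $2\ell+2$, at most $k$ relu nodes, and a separate parameter on every edge, such that for every $\theta\in Q$ some $w$ satisfies:

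1. $\|N_w-M_\theta\|\le\varepsilon$;
2. no relu has input zero on the support of $\mu$; and
3. a $k$-dimensional space of teacher features is orthogonal to all student features, and $\mathrm{gap}(\theta,w)\ge k\ln\big(1/(\varepsilon\sqrt K)\big)$ for every $R$.

The construction is in Appendix C. To compare it with Theorem 5, suppose $rk\ge K$ and $r\ell\ge8$. Then $K\le k^{3/2}$ and $\lfloor k^{1/4}\rfloor\ge k^{1/5}$, so the gap is at least $\frac1{10}rk\ell\ln k$. On the other hand, $n\le4rk$ and $L\le4\ell$, so for constant $p$ the upper bound is $O(rk\ell\ln k)$. The two agree up to an absolute constant, both for the gap and for the number of missed directions.

It is natural to ask whether activations obey a similar law. They do not, even at zero error.

**Fact 9** Let $f(x)=\sum_{j=1}^qa_j\,\mathrm{relu}(x-t_j)$ on $\mathbb R$, with $a_j>0$ and $t_1<\dots<t_q$. A ReLU network with $O(q)$ parameters, whose graph depends only on $q$, computes $f$ exactly, yet the only combinations of the $\mathrm{relu}(x-t_j)$ in the span of its activations are the multiples of $f$.

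**Proof:** For small $d>0$, let $z(x)=(-1)^ja_j(x-t_j)$ on $[t_j-d,t_j+d]$. Interpolate linearly between these intervals, and extend the two outer pieces. Then $z$ vanishes only at the $t_j$, where the slope of $\mathrm{relu}(z)$ jumps by $a_j$.

Both $z$ and $f-\mathrm{relu}(z)$ are therefore combinations of $1$, $x$ and the functions $\mathrm{relu}(x-t_j\pm d)$. These nodes, together with $\mathrm{relu}(z)$, compute $f$. Every combination of them has slope jumps at $(t_1,\dots,t_q)$ proportional to $(a_1,\dots,a_q)$. ∎

## 5 REGULARIZATION AND WIDE STUDENTS

By Theorem 8, accuracy alone cannot constrain a student that is much larger than its teacher. We now show that the training objective can.

Let $\mu$ be uniform on $m$ training inputs. Given labels $y$ and a regularizer $\Omega\ge0$, the student minimizes
$$\tfrac12\|N_w-y\|^2+\Omega(w). \tag{2}$$
Call $\Omega$ *convex in function space* if (2) has a minimizer for every $y$, and $\rho(f)=\inf\{\Omega(w):N_w=f\}$ is convex on $L^2(\mu)$.

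Two standard examples are weight decay on one hidden layer of at least $m+1$ relu nodes, and the $\ell_1$ path norm on a fully connected ReLU network of depth $L$ and width at least $(m+1)^{L-1}$. In both, $\rho$ is a multiple of the gauge of a compact convex hull (cf. [15]), and Carathéodory's theorem supplies the widths.

Write $\psi_j=\partial M_\theta/\partial\theta_j$. Divide the $j$th side of $Q$ into $q$ equal intervals. Let $\bar\psi_j$ be the average of $\psi_j$ as $\theta_j$ ranges over the interval containing it, with the other coordinates fixed.

**Theorem 10** Let the student be a ReLU network or real analytic in $w$, and let $\Omega$ be convex in function space. Let $M_\theta$ be Lipschitz in $\theta$ on $Q$, and let the labels be $y=M_\theta+\xi$ for a fixed noise vector $\xi$. Suppose that, for every $\theta\in Q$, the minimizers of (2) satisfy $\|N_w-M_\theta\|\le\varepsilon$. Then for each $j$ there is a function $\delta_j(\theta)$ such that:

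1. for almost every $\theta$ and every minimizer $w$, we have $\min_v\|\psi_j-\Phi_wv\|\le\delta_j(\theta)$; and
2. for every integer $q\ge1$,
$$\mathbb E\,\delta_j^2\le\frac{4q\varepsilon}{s}\,\mathbb E\|\psi_j\|+\mathbb E\|\psi_j-\bar\psi_j\|^2 .$$

The proof is in Appendix D. No direction is exempt, and $P$ does not appear.

Suppose $\theta_j$ is an unshared weight into the teacher's linear output node. Then $\psi_j$ is the activation at the other end of that edge, and the last term vanishes with $q=1$. So each neuron in the teacher's last hidden layer has a linear model on the student's features, with mean squared error at most $4\varepsilon\,\mathbb E\|\psi_j\|/s$.

## 6 CONCLUSION

The holographic features of an accurate student contain those of a randomly perturbed teacher, apart from a number of directions that we have determined up to a constant for ReLU networks. The general bound is informative when the number of bits of accuracy exceeds roughly $nL/K$ times a logarithm. Beyond that range our guarantee needs convex regularization and exact optimization. We have not shown that gradient descent on a very large deep network avoids students like those of Theorem 8.

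## A A VOLUME BOUND FOR POLYNOMIAL FAMILIES

This appendix treats polynomial families with all scales equal to one. A prime denotes a derivative. We use Sard's theorem, the area formula, and Bézout's bound [5]: a square system of real polynomial equations has at most as many nonsingular solutions as the product of its degrees.

**Lemma 11** Let $G:\mathbb R^K\to L^2(\mu)$ and $F:\mathbb R^P\to L^2(\mu)$ be polynomial maps of degree at most $\Delta$, where $\Delta\ge1$. Define
$$J(\theta,w)=\det\big(I+G'^*(I+F'F'^*)^{-1}G'\big)^{1/2}.$$
For $T>0$, let $\Theta$ be the set of $\theta\in(-\frac12,\frac12)^K$ for which some $w$ has
$$|w|<1,\qquad\|F(w)-G(\theta)\|<1,\qquad J(\theta,w)>T. \tag{3}$$
Then $\mathrm{vol}(\Theta)\le2(24\Delta K^2)^K(3\Delta n)^P/T$.

**Proof:** The coefficients of $F$ and $G$ span a finite-dimensional space, in which we work. The argument has four steps:

1. choose a witness $w$ for each $\theta\in\Theta$ by equations of low degree;
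2. show that the graph of this choice expands volume by a factor of $T$;
3. project the graph into a bounded part of $\mathbb R^K$;
4. count how often the projection can cover a point.

*Step 1.* Let $E=[G'\ F']$, an operator on $\mathbb R^n$. Taking a Schur complement gives $\det(I+E^*E)=J^2\det(I+F'^*F')$. So (3) says that the following polynomials are positive:
$$\pi_1=1-|w|^2,\qquad\pi_2=1-\|F-G\|^2,\qquad\pi_3=\det(I+E^*E)-T^2\det(I+F'^*F').$$
Their product $\pi$ has degree at most $2+2\Delta+2(\Delta-1)n\le3\Delta n$, since $n\ge2$.

Let $O$ be the open set of pairs $(\theta,w)$ that satisfy (3) with $\theta\in(-\frac12,\frac12)^K$. By Sard's theorem, the map $g=\nabla_w\ln\pi:O\to\mathbb R^P$ has a regular value $a$. Then $Z=g^{-1}(a)$ is empty or a smooth $K$-dimensional manifold.

For $\theta\in\Theta$, the fiber of $O$ is bounded, open and nonempty, and $\pi$ vanishes on its boundary. So $\ln\pi-a\cdot w$ attains a maximum inside the fiber, and $g=a$ there. Hence $Z$ projects onto $\Theta$.

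By Sard's theorem again, almost every point of $\Theta$ lies below a point where this projection is a local diffeomorphism. Up to a null set, we can thus partition $\Theta$ into countably many Borel sets $\Theta_i$, each inside the open domain of a smooth map $w_i$ whose graph lies in $Z$.

*Step 2.* On $\Theta_i$ define
$$h(\theta)=\big(\theta,\ w_i(\theta),\ F(w_i(\theta))-G(\theta)\big),$$
and let $h'$ be the derivative of this expression. For $u\in\mathbb R^K$ and $v=w_i'u$,
$$|h'u|^2=|u|^2+|v|^2+\|F'v-G'u\|^2 .$$
By the identity in (1), $h'^*h'\succeq I+G'^*(I+F'F'^*)^{-1}G'$. Therefore $\det(h'^*h')^{1/2}>T$. Also $|h|^2\le K/4+2\le9K/4$.

*Step 3.* Let $Y$ be a matrix of independent standard Gaussians that maps the codomain of $h$ to $\mathbb R^K$. For fixed $\theta$, the variable $|\det(Yh')|$ is distributed as $\det(h'^*h')^{1/2}\chi_1\cdots\chi_K$, where $\chi_j$ has the chi distribution with $j$ degrees of freedom. Each satisfies $\Pr[\chi_j<t]\le t$. Moreover, $\mathbb E|Yh|^2=K|h|^2\le9K^2/4$. So each of the inequalities
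$$|\det(Yh')|\ge T(4K)^{-K},\qquad|Yh|\le3K \tag{4}$$
fails with probability at most $1/4$. By Fubini's theorem, we can fix $Y$ so that (4) holds on a Borel set $\Theta^*$ of volume at least $\mathrm{vol}(\Theta)/2$.

*Step 4.* Applying the area formula on each $\Theta^*\cap\Theta_i$ and summing gives
$$T(4K)^{-K}\,\mathrm{vol}(\Theta^*)\le\int_{[-3K,3K]^K}\#\{\theta\in\Theta^*:Yh(\theta)=y\}\,dy. \tag{5}$$
Each $\theta$ counted here gives a solution $(\theta,w_i(\theta))$ of the $n$ polynomial equations
$$\nabla_w\pi-\pi a=0,\qquad Y\big(\theta,w,F(w)-G(\theta)\big)=y.$$

This solution is nonsingular. The derivative of the first $P$ equations there is $\pi g'$, whose kernel is the tangent space $\{(u,w_i'u)\}$ of $Z$. On that kernel, the derivative of the last $K$ equations is $u\mapsto Yh'u$, which is invertible by (4).

By Bézout's bound, the integrand in (5) is at most $(3\Delta n)^P\Delta^K$. The cube has volume $(6K)^K$, and the lemma follows. ∎

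## B PROOFS FOR RELU AND ANALYTIC FAMILIES

We first extend Lemma 11 to families that are close to a finite list of polynomials. We then construct such lists.

**Lemma 12** Suppose we have $\Gamma_1$ polynomial maps $G$ and $\Gamma_2$ polynomial maps $F$, all of degree at most $\Delta\ge1$, such that:

1. each $\theta\in Q$ has a $G$ with $\|G(\theta)-M_\theta\|\le\varepsilon$ and $\|G'(\theta)-\Psi_\theta\|\le\varepsilon/s$; and
2. each $w$ with $|w|\le R$ has an $F$ with $\|F(w)-N_w\|\le\varepsilon$ and $\|F'(w)-\Phi_w\|\le\varepsilon/R$.

Then, with probability at least $1-p$, every accurate $w$ has
$$\mathrm{gap}(\theta,w)\le\ln(\Gamma_1\Gamma_2/p)+2n\ln(16\Delta n).$$

**Proof:** Center $Q$ at the origin. Measure $\theta$ in units of $s$, $w$ in units of $2R$, and outputs in units of $4\varepsilon$. Apply Lemma 11 in these units to every pair $(G,F)$, with
$$T=2\Gamma_1\Gamma_2(24\Delta K^2)^K(3\Delta n)^P/p.$$
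With probability at least $1-p$, the point $\theta$ is interior to $Q$ and lies in none of the exceptional sets.

Fix such a $\theta$, an accurate $w$, and the corresponding $G$ and $F$. Since $|w|<2R$ and $\|F(w)-G(\theta)\|\le3\varepsilon$, we have $J\le T$. In the original units, $J^2=\det\tilde S$, where
$$u^\top\tilde Su=\min_v\,(|u|^2+\alpha^2+\beta^2),\qquad\alpha=\frac{|v|}{2R},\qquad\beta=\frac{\|sG'u-F'v\|}{4\varepsilon}.$$
The hypotheses give $\|s\Psi u-\Phi v\|/\varepsilon\le|u|+2\alpha+4\beta$. By Cauchy–Schwarz, the square of this is at most $21(|u|^2+\alpha^2+\beta^2)$. Adding $|u|^2+4\alpha^2$ and using (1), we get $S\preceq25\tilde S$. So the gap is at most $\ln T+K\ln5$, which is at most the stated bound. ∎

**Fact 13** ([1, Theorem 8.3]) Let $f_1,\dots,f_q$ be polynomials of degree at most $L$ in $P\le q$ variables. The vector $(\mathbf 1[f_i(w)>0])_{i\le q}$ takes at most $2(2eqL/P)^P$ values as $w$ ranges over $\mathbb R^P$.

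By padding the list, the number of values is at most $(11qL)^P$ for all $q,P\ge1$.

### B.1 PROOF OF THEOREM 5

*Case 1.* The *pattern* of $w$ records which relu nodes have positive input at each of the $m$ points. Order the nodes by their longest distance from an input. Once the pattern of the earlier levels is fixed, the relu inputs at the next level are at most $mH$ polynomials in $w$ of degree at most $L$. Applying Fact 13 level by level, the student has at most $(11mHL)^{PL}$ patterns.

Given a pattern, replace each relu at each point by the identity or by zero, as the pattern dictates. This gives a polynomial map $F$ of degree at most $L$. For every $w$ with that pattern, $F(w)=N_w$ and $F'(w)=\Phi_w$.

The same holds for the teacher. So Lemma 12 applies with $\Delta=L$ and $\ln(\Gamma_1\Gamma_2)\le nL\ln(11mHL)$, which gives the stated $B$.

*Case 2.* The ball $\{|w|\le R\}$ has a $\frac1{4\Lambda}$-net of at most $(1+8R\Lambda)^P$ of its points. At each net point, take the Taylor polynomial of degree $\Delta$ in the displacement $\zeta$.

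By Cauchy's estimate on complex lines, the term of degree $j\ge1$ is at most $\Lambda(\Lambda|\zeta|)^j$ in modulus, for every $x$. So the remainder is at most $\Lambda2^{-\Delta}$ when $|\zeta|\le\frac1{2\Lambda}$. By Cauchy's estimate again, its gradient has norm at most $4\Lambda^22^{-\Delta}$ when $|\zeta|\le\frac1{4\Lambda}$.

The same argument applies to $Q$, with a net of at most $(1+8\sqrt K\Lambda)^K$ points. Since $s\le1\le R$, the hypotheses of Lemma 12 hold with $\Delta=\lceil\log_2(4\Lambda^2R/\varepsilon)\rceil$. Substituting gives the stated $B$. ∎

### B.2 PROOF OF THEOREM 6

Draw $x_1,\dots,x_m$ independently from $\mu$. Call $\theta$ *bad* for this sample if the conclusion of case 1 of Theorem 5 fails for the empirical distribution, with accuracy $2\varepsilon$ and failure probability $p/2$. Badness is a semialgebraic condition on $\theta$ and the values of the input nodes, so it is jointly measurable.

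For each sample, $\theta$ is bad with probability at most $p/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-p$ the drawn $\theta$ is bad for a set of samples of probability less than $1/2$. Fix such a $\theta$ and any accurate $w$.

Put $z(x)=(\psi_\theta(x),\phi_w(x))\in\mathbb R^n$. Let $X'$ be the set of $x$ for which
$$(c\cdot z(x))^2\le\sum_{i=1}^m(c\cdot z(x_i))^2\qquad\text{for all }c\in\mathbb R^n. \tag{6}$$

To bound the measure of $X'$, draw one more point $x_{m+1}$. Write $z_i=z(x_i)$, $\Sigma=\sum_{i\le m+1}z_iz_i^\top$ and $t_i=z_i^\top\Sigma^+z_i$, where $\Sigma^+$ is the pseudoinverse. The $t_i$ are exchangeable and sum to the rank of $\Sigma$. Hence
$$\Pr[t_{m+1}>\tfrac12]\le\frac{2n}{m+1}\le\frac\eta4.$$
By Cauchy–Schwarz, $(c\cdot z_{m+1})^2\le t_{m+1}\,c^\top\Sigma c$. So $t_{m+1}\le\frac12$ implies $x_{m+1}\in X'$. It follows that $\mu(X')<1-\eta$ with probability at most $1/4$.

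By Markov's inequality, the empirical error of $w$ exceeds $2\varepsilon$ with probability at most $1/4$. The three failure probabilities sum to less than one, so some sample avoids all of them.

Apply Lemma 4 to that sample, with accuracy $2\varepsilon$, to obtain $U$ and $A$. For $x\in X'$, inequality (6) with $c=(u,-Au)$ bounds the error at $x$ by $\sqrt m\cdot e^{B/(k+1)}\cdot2\varepsilon|u|/s$. ∎

## C A STUDENT THAT STORES DIGITS

This appendix proves Theorem 8. Put $b=\lfloor k^{1/4}\rfloor$. We build a subnetwork that fixes each integer in $\{0,\dots,b^\ell-1\}$ and is constant near each of them.

For an integer $c$, define
$$\mathrm{step}_c(t)=2\,\mathrm{relu}(t-c+\tfrac34)-2\,\mathrm{relu}(t-c+\tfrac14).$$
If $|t-t_0|<\frac14$ for an integer $t_0$, this equals $\mathbf 1[t_0\ge c]$, and neither relu has input zero. Set $y_0=0$ and, for $i=1,\dots,\ell$,
$$y_i=y_{i-1}+b^{\ell-i}\sum_{c=1}^{b-1}\mathrm{step}_{cb^{\ell-i}}(t-y_{i-1}).$$
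Suppose $0\le t_0<b^\ell$. By induction, $y_i$ is $t_0$ rounded down to a multiple of $b^{\ell-i}$. So the function $\mathrm{round}(t):=y_\ell$ equals $t_0$ whenever $|t-t_0|<\frac14$. Each stage takes two layers and at most $8b$ edges, including biases.

For $j\le2k$, choose integers $t_{aj}\in\{0,\dots,b^\ell-1\}$ with
$$\Big|\theta_j-\sum_{a=1}^rb^{-a\ell}t_{aj}\Big|\le b^{-r\ell}=\varepsilon.$$
The student is
$$N_w(x)=\sum_{a=1}^rb^{-a\ell}\,\mathrm{round}\Big(\sum_{j\le2k}t_{aj}x_j\Big)+\sum_{j>2k}\theta_jx_j,$$
with every edge weight treated as a separate parameter. Items 1 and 2 hold by construction, and the depth is $2\ell+2$.

The parameters fall into three groups.

1. The $2rk$ weights $t_{aj}$ have identically zero features, because round is locally constant.
2. The $K-2k$ direct weights have features that vanish on the first $2k$ basis vectors.
3. The remaining weights number at most $r(8b\ell+2)+1\le11k^{3/4}\le k$.

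This gives the bounds on $P$ and on the number of relu nodes. It also shows that the student's features, restricted to the first $2k$ basis vectors, span at most $k$ dimensions.

So there is a $k$-dimensional space of vectors $u$, supported on those coordinates, for which $\Psi u$ is orthogonal to every student feature. Since $\|\Psi u\|^2=|u|^2/K$, equation (1) gives $u^\top Su\ge|u|^2/(K\varepsilon^2)$ on that space. Thus $k$ eigenvalues of $S$ are at least $1/(K\varepsilon^2)$, and the rest are at least 1. This proves item 3. ∎

## D PROOFS FOR REGULARIZED STUDENTS

We need a standard consequence of the constant rank theorem, which we prove for completeness.

**Lemma 14** Let $F:\mathbb R^P\to\mathbb R^m$ be real analytic and $g:Q\to\mathbb R^m$ be Lipschitz. For almost every $\theta$, every $w$ with $F(w)=g(\theta)$ satisfies $\mathrm{im}\,g'(\theta)\subseteq\mathrm{im}\,F'(w)$.

**Proof:** We claim that every connected analytic submanifold $V\subseteq\mathbb R^P$ is covered by countably many submanifolds $V_i$, each of which $F$ maps submersively onto an embedded submanifold $S_i$ of $\mathbb R^m$.

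Use induction on $\dim V$. The constant rank theorem covers the set where $F|_V$ has maximal rank. The rest lies locally in the zero set of a nonzero analytic function $f$ on $V$. That zero set is covered by the countably many hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$, to whose components the induction hypothesis applies.

Take $V=\mathbb R^P$. By the theorems of Rademacher and Lebesgue, almost every $\theta$ is a point of differentiability of $g$ and a density point of each set $g^{-1}(S_i)$ that contains it. Fix such a $\theta$, and suppose $F(w)=g(\theta)$ with $w\in V_i$.

Compose a local defining map of $S_i$ with $g$. The result vanishes on a set of density one at $\theta$, so its derivative at $\theta$ is zero. Hence $\mathrm{im}\,g'(\theta)$ lies in the tangent space of $S_i$, which lies in $\mathrm{im}\,F'(w)$. ∎

**Proof of Theorem 10:** Every minimizer of (2) has the same predictions $\hat y$, the unique minimizer of $\frac12\|f-y\|^2+\rho(f)$. The residual $r(y)=y-\hat y$ is a subgradient of $\rho$ at $\hat y$. Monotonicity of subgradients gives
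$$\|r(y_1)-r(y_2)\|^2\le\langle r(y_1)-r(y_2),\,y_1-y_2\rangle. \tag{7}$$
In particular, $r$ is Lipschitz.

Let $g(\theta)$ be the predictions for the labels $M_\theta+\xi$, and put
$$e(\theta)=M_\theta-g(\theta)=r(M_\theta+\xi)-\xi.$$
Both maps are Lipschitz, and $\|e\|\le\varepsilon$ on $Q$. Define $\delta_j=\|\partial_je\|$, where $\partial_j=\partial/\partial\theta_j$.

For item 1, apply Lemma 14 to $g$ and the student. If the student is a ReLU network, apply it to each of the finitely many pattern polynomials of Appendix B.1. For almost every $\theta$ and every minimizer $w$, we get $\partial_jg\in\mathrm{im}\,\Phi_w$. Since $\psi_j-\partial_jg=\partial_je$, item 1 follows.

For item 2, difference quotients in (7) give $\delta_j^2\le\langle\partial_je,\psi_j\rangle$ almost everywhere. Hence
$$\delta_j^2\le\langle\partial_je,\bar\psi_j\rangle+\tfrac12\delta_j^2+\tfrac12\|\psi_j-\bar\psi_j\|^2,$$
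and so
$$\delta_j^2\le2\langle\partial_je,\bar\psi_j\rangle+\|\psi_j-\bar\psi_j\|^2 .$$
Average over $\theta_j$ in one of the $q$ intervals, with the other coordinates fixed. There $\bar\psi_j$ is constant. The average of $\partial_je$ is the increment of $e$ divided by $s/q$, so its norm is at most $2q\varepsilon/s$. Also, $\|\bar\psi_j\|$ is at most the average of $\|\psi_j\|$. Averaging over the intervals and the other coordinates gives item 2. ∎
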